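# ON THE RATE OF CONVERGENCE OF DISCRETE APPROXIMATIONS TO A QUADRATIC MINIMIZATION PROBLEM WITH A CONTINUUM OF LINEAR INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## Abstract

A squared Hilbert space norm is minimized subject to consistent linear inequalities with positive lower bounds, indexed by an interval and finitely many isolated points. When the kernel of the constraints has bounded derivatives of order $2p-1$ on the interval, Wahba proved that a grid of mesh $\Delta$ gives error $O(\Delta^{\frac12\min(p-\frac12,2)})$. Under the same hypothesis, a modified program with the same unknowns is shown to have error $O(\Delta^{p-\frac12})$. An exchange procedure, which may search for violated constraints but never holds more than $2n$ of them, is shown to yield an exactly feasible element with error $O(n^{-p})$ and excess cost $O(n^{-2p})$. For the unmodified program the order $\Delta^{\min(p-\frac12,1)}$ is obtained if the isolated constraints are absent or sufficiently regular. For every integer $p\ge1$, spline examples show that these three orders are best possible for their respective kinds of approximation.

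**1. Introduction.** Wahba [17], following a convergence theorem of Daniel [4], gave a rate for the discretization of the problem

$$\text{minimize } J(f)=\|f\|^2\quad\text{subject to}\quad \langle\eta_t,f\rangle\ge\alpha(t),\quad t\in T. \tag{1.1}$$

Here $f$ and the $\eta_t$ belong to a real Hilbert space $\mathcal H$, and $\alpha>0$. The index set is $T=D\cup E$, with $E=[a,b]$ and $D$ a finite set of isolated points. Put

$$q_t=\eta_t/\alpha(t),\qquad Q(s,t)=\langle q_s,q_t\rangle .$$

Throughout we assume that $Q$ is continuous and that some element is feasible, that is, satisfies all the constraints. Linear independence of the $\eta_t$ is not needed. We write $f^*$ for the solution and $\Lambda=\|f^*\|$.

Let $a=t_1<\dots<t_n=b$ have largest spacing $\Delta$, let $T_n=D\cup\{t_1,\dots,t_n\}$, and let $f_n^*$ solve (1.1) with $T_n$ in place of $T$. It lies in $V_n=\operatorname{span}\{\eta_t:t\in T_n\}$. *Wahba's hypothesis* is that, on $E\times E$, the partial derivatives of $Q$ are continuous through order $2p-2$ and bounded at order $2p-1$. Her conclusion [17, Theorem 2] is

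$$\|f_n^*-f^*\|=O\big(\Delta^{\frac12\min(p-\frac12,\,2)}\big). \tag{1.2}$$

She also noted that $V_n$ can approximate each $q_t$ to order $\Delta^{p-1/2}$. Her argument falls short of this order because it takes a square root and because it requires nonnegative interpolation weights.

Still [16] and Shapiro [14] give discretization rates for programs in finitely many variables. For smooth constraints and quadratic growth their order is $\Delta$. In reproducing kernel spaces, Aubin-Frankowski and Szabó [2] obtain feasible approximations by tightening the constraints, and Grammont, Bachoc and López-Lopera [7] treat piecewise linear approximations for Hölder kernels. These bounds do not continue to improve with smoothness. Those of Aubin-Frankowski and Rudi [1] do, but they rest on representing the slack as a sum of squares of smooth functions.

We remove both losses in (1.2) with no assumption on the slack or on the set of active constraints. Write $\tau>0$ as $k+\beta$, with $k$ an integer and $0<\beta\le1$. Let $[g]_\tau$ be the Hölder constant of $g^{(k)}$ on $E$ with exponent $\beta$. We use the conditions

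$$(A_p):\ \sup_{s\in E}\,[Q(s,\cdot)]_{2p-1}<\infty,\qquad\qquad (B_\tau):\ \sup_{s\in T}\,[Q(s,\cdot)]_{\tau}<\infty,$$

where $p>\frac12$ need not be an integer. Wahba's hypothesis implies $(A_p)$. If $D$ is empty, $(A_p)$ is the same as $(B_{2p-1})$.

Section 3 treats prescribed grids. For the unmodified program we have

**Theorem 1.** *If $(B_\tau)$ holds with $0<\tau\le2$, then $\|f_n^*-f^*\|=O(\Delta^{\tau/2})$. In particular, under Wahba's hypothesis with $D$ empty,*

$$\|f_n^*-f^*\|=O\big(\Delta^{\min(p-\frac12,\,1)}\big). \tag{1.3}$$

This improves (1.2) for $p=1,2$. The Appendix shows that a uniform improvement for $f_n^*$ requires some condition on the isolated constraints. To go beyond order $\Delta$ we keep the unknowns and change the constraints.

**Theorem 2.** *Let $\Delta$ be sufficiently small.*

*i) Under $(A_p)$, the space $V_n$ contains feasible elements. The one of least norm, $\hat f_n$, satisfies*

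$$\|\hat f_n-f^*\|=O(\Delta^{p-\frac12}),\qquad J(\hat f_n)-J(f^*)=O(\Delta^{2p-1}). \tag{1.4}$$

*The first bound persists if the constraints are imposed only on a sufficiently fine finite set.*

*ii) Under $(B_{2p-1})$, the first bound also holds for the solution $\tilde f_n\in V_n$ of the finite convex program (3.6). That program uses $Q$ only on $T_n\times T_n$.*

In Section 4 the points are selected during the computation. Let $\omega_n$ be the supremum, over sets $F\subset T$ of $n$ points, of the least eigenvalue of $Q_F=[Q(s,t)]_{s,t\in F}$. Put $\omega_n=0$ if there is no such set. Our principal result is

**Theorem 3.** *i) Let $T$ be any compact metric space. Suppose we are given $M\ge\Lambda^2$ and $\lambda>0$ with $2\omega_n\le\lambda\le n/(8M)$. Suppose also that we can find a constraint violated by more than a stated amount whenever one exists. Then the procedure of Section 4 stops after solving finitely many quadratic programs, each with at most $2n$ constraints. It returns a positive combination $f_n^\circ$ of fewer than $2n$ of the $\eta_t$ which satisfies every constraint in (1.1), and*

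$$\|f_n^\circ-f^*\|^2\le J(f_n^\circ)-J(f^*)\le 24\,M\Lambda^2\lambda/n. \tag{1.5}$$

*ii) If $T=D\cup E$ and $(A_p)$ holds, then for a suitable $C$ and all large $n$ one may take $\lambda=Cn^{1-2p}$. Hence*

$$\|f_n^\circ-f^*\|=O(n^{-p}),\qquad J(f_n^\circ)-J(f^*)=O(n^{-2p}). \tag{1.6}$$

The order $n^{-p}$ is known for approximating a *given* element in norm by $n$ members of a smooth family. See Siegel and Xu [15], Li and Siegel [8], and, for positive quadrature weights, Neumayer, Schäfer and Ullrich [10]. However, an element within $n^{-p}$ of $f^*$ may violate the constraints by that order, and rescaling it guarantees only an excess cost $O(n^{-p})$. Theorem 3 gives feasibility at excess cost $O(n^{-2p})$, without knowledge of $f^*$ and without solving any larger program. For general bounded families the known excess cost with $n$ terms is $O(1/n)$; see Gärtner and Jaggi [6].

In Section 5 we prove that the exponents are exact.

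**Theorem 4.** *Let $p\ge1$ be an integer. Consider the problems of minimizing*

$$J(f)=\sum_{j<p}f^{(j)}(0)^2+\int_0^1 (f^{(p)})^2\quad\text{over } W^{p,2}[0,1],\quad\text{subject to } f\ge\alpha \text{ on }[0,1], \tag{1.7}$$

*where $\alpha\ge\frac12$ has derivatives of orders $0,\dots,2p-1$ bounded by a sufficiently large constant $C_p$. These problems satisfy Wahba's hypothesis with $D$ empty. There is $c=c(p)>0$ for which the following hold.*

*i) For one fixed $\alpha$ and all uniform grids with $1/\Delta$ not divisible by 3,*

$$\operatorname{dist}(f^*,V_n)\ge c\Delta^{p-\frac12},\qquad \|f_n^*-f^*\|\ge c\Delta^{\min(p-\frac12,1)}.$$

*ii) For one fixed $\alpha$ and all $n$, every linear combination of $n$ of the $\eta_t$ is at distance at least $cn^{-p}$ from $f^*$.*

*iii) For large $n$, every deterministic method which reads $\alpha$ at only $n$ points, even if it chooses them adaptively, has error at least $cn^{\frac12-p}$ for some $\alpha$.*

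As an application, take the spline problem of [17, Section 1], with the smoothness of coefficients assumed there. Thus

$$J(f)=\sum_{j<m}\lambda_jf^{(j)}(0)^2+\int_0^1(L_mf)^2,$$

where $L_m$ is a differential operator of order $m$. The constraints on $E$ are $\sum_{j\le r}b_j(t)f^{(j)}(t)\ge\alpha(t)$ with $r<m$. Wahba's hypothesis holds with $p=m-r$, so Theorems 2 i) and 3 apply.

Suppose each constraint $\xi\in D$ is a combination of point values of derivatives of order less than $m$. Then $L_m\eta_\xi$ is a combination of such derivatives of the Green's function, so $\eta_\xi^{(m)}$ is bounded. Hence

$$Q(\xi,t)=\frac{1}{\alpha(\xi)\alpha(t)}\sum_{j\le r}b_j(t)\eta_\xi^{(j)}(t)$$

has bounded derivatives through order $p$. Since $\min(p,2)=\min(2p-1,2)$, Theorem 1 gives (1.3) for these problems too. The resulting orders in norm are as follows.

| | Bound (1.2) | Theorem 1 | Theorem 2 i) | Theorem 3 |
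|---|---|---|---|---|
| $p=1$ | $\Delta^{1/4}$ | $\Delta^{1/2}$ | $\Delta^{1/2}$ | $n^{-1}$ |
| $p=2$ | $\Delta^{3/4}$ | $\Delta$ | $\Delta^{3/2}$ | $n^{-2}$ |
| $p\ge3$ | $\Delta$ | $\Delta$ | $\Delta^{p-1/2}$ | $n^{-p}$ |

By Sobolev's inequality the same orders hold uniformly on $[0,1]$ for derivatives of order less than $m$.

**2. Representation of the solution by a positive measure.** The following lemma is the usual duality between (1.1) and the nearest point of a convex hull. We will need the total mass of the multiplier.

**Lemma 1.** *Let $t\mapsto q_t$ be continuous on a nonempty compact metric space $S$. Suppose the constraints $\langle q_t,f\rangle\ge1$, $t\in S$, are consistent. They have a unique solution $f_S$ of least norm, and*

$$f_S=\int_S q_t\,d\mu(t),\qquad \mu\ge0,\qquad \mu(S)=\|f_S\|^2, \tag{2.1}$$

*where $\mu$ is carried by the active constraints. If $\langle q_t,h\rangle\ge1-\gamma$ on $S$, then*

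$$\|h-f_S\|^2\le\|h\|^2-\|f_S\|^2+2\gamma\|f_S\|^2. \tag{2.2}$$

*Proof.* The function $\|\int q_t\,d\nu\|^2=\iint Q\,d\nu\,d\nu$ is continuous on the weakly compact set of probability measures on $S$. Let $\nu$ minimize it, and put $x=\int q_t\,d\nu$. Any $f$ satisfying the constraints has $\langle x,f\rangle\ge1$, so $x\ne0$.

Minimality along the segment from $x$ to $q_t$ gives $\langle q_t,x\rangle\ge\|x\|^2$. Thus $f_S=x/\|x\|^2$ satisfies the constraints, and (2.1) holds with $\mu=\nu/\|x\|^2$. Since $\int(\langle q_t,f_S\rangle-1)\,d\mu=0$, the measure is carried by the active constraints.

Integrating the inequality for $h$ gives $\langle f_S,h\rangle\ge(1-\gamma)\|f_S\|^2$, which is (2.2). The case $\gamma=0$ shows that $f_S$ is the unique minimizer. ∎

By convexity, $(1-\gamma)^{-2}-1\le6\gamma$ for $0\le\gamma\le\frac12$. For such $\gamma$, suppose that $\|h\|\le\Lambda/(1-\gamma)$ and that $\langle q_t,h\rangle\ge1-\gamma'$ on $T$. Then (2.2) gives

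$$J(h)-J(f^*)\le6\gamma\Lambda^2,\qquad \|h-f^*\|^2\le(6\gamma+2\gamma')\Lambda^2. \tag{2.3}$$

**3. Approximate solutions on a prescribed grid.** In [17] the function $\langle q_t,f_n^*\rangle$ is estimated through the norm of $f_n^*$. We use the sum of its coefficients instead, which makes it as smooth as the kernel. Bounded multiplier measures are used similarly in state constrained control, for instance in [5]. Below, $B$ denotes the supremum in whichever of $(A_p)$, $(B_\tau)$ is assumed.

*Proof of Theorem 1.* Lemma 1 gives $f_n^*=\sum_{s\in T_n}c_sq_s$ with $c_s\ge0$ and $\sum c_s=\|f_n^*\|^2\le\Lambda^2$. Hence the function

$$g(t)=\langle q_t,f_n^*\rangle=\sum_s c_sQ(s,t)$$

has $[g]_\tau\le\Lambda^2B$.

On each grid interval, $g$ differs from its chord by at most $[g]_\tau\Delta^\tau$. This is immediate for $\tau\le1$. For $1<\tau\le2$ it follows because the slope of the chord is a value of $g'$ in that interval.

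Since $g\ge1$ on $T_n$, we obtain $g\ge1-\Lambda^2B\Delta^\tau$ on $T$. Then (2.3), with $\gamma=0$, yields

$$\|f_n^*-f^*\|\le\Lambda^2\sqrt{2B}\,\Delta^{\tau/2}. \tag{3.1}$$

For (1.3) take $\tau=\min(2p-1,2)$. ∎

Higher orders require interpolation weights of both signs. Put $\sigma=2p-1=k+\beta$, with $k$ an integer and $0<\beta\le1$.

**Lemma 2.** *Let $(2k+1)\Delta\le b-a$. Then $E$ is a union of at most $n$ closed intervals $I$ with the following property. Each $I$ contains grid points $s_0,\dots,s_k$ whose Lagrange polynomials $d_0,\dots,d_k$ satisfy*

$$\sum_i|d_i(t)|\le L,\qquad \Big|g(t)-\sum_id_i(t)g(s_i)\Big|\le L[g]_\sigma\Delta^\sigma,\qquad t\in I. \tag{3.2}$$

*The constant $L\ge1$ depends only on $p$.*

*Proof.* Divide $E$ into equal intervals whose length $h$ lies between $(2k+1)\Delta$ and $2(2k+1)\Delta$. There are at most $(b-a)/\Delta\le n$ of them. Divide each into $2k+1$ equal closed parts. Every part has length at least $\Delta$ and so contains a grid point.

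Take the $s_i$ from the first, third, fifth, ... parts. They are at least $h/(2k+1)$ apart, so $|d_i|\le(2k+1)^k$ on $I$. A Taylor polynomial of $g$ of degree $k$ approximates $g$ on $I$ within $[g]_\sigma h^\sigma$, and interpolation reproduces that polynomial. This gives (3.2). ∎

For $t\in I$ put $\tilde q_{I,t}=\sum_id_i(t)q_{s_i}\in V_n$. Applying (3.2) to $Q(s,\cdot)$ gives

$$|\langle q_s,\,q_t-\tilde q_{I,t}\rangle|\le LB\Delta^\sigma. \tag{3.3}$$

This holds for $s\in E$ under $(A_p)$, and for all $s\in T$ under $(B_\sigma)$.

The element $q_t-\tilde q_{I,t}$ is itself a combination of the $q_s$, $s\in E$, whose coefficients have absolute sum at most $1+L$. Also $q_\xi\in V_n$ for $\xi\in D$. Therefore $(A_p)$ alone implies

$$\sup_{t\in T}\operatorname{dist}(q_t,V_n)^2\le(1+L)LB\Delta^\sigma. \tag{3.4}$$

*Proof of Theorem 2.* i) Let $P$ be the orthogonal projection onto $V_n$, and let $\mu$ represent $f^*$ as in (2.1). We use the doubling of order familiar from kernel interpolation [13]. By (3.4),

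$$|\langle q_t,f^*-Pf^*\rangle|=\Big|\int\langle q_t-Pq_t,\;q_s-Pq_s\rangle\,d\mu(s)\Big|\le\gamma, \tag{3.5}$$

where $\gamma=\Lambda^2(1+L)LB\Delta^\sigma$. When $\gamma\le\frac12$, the element $Pf^*/(1-\gamma)$ of $V_n$ is feasible. Hence $\|\hat f_n\|\le\Lambda/(1-\gamma)$, and (2.3) with $\gamma'=0$ gives (1.4).

Next let $S\subset T$ be a finite set such that every $q_t$ is within $\Delta^\sigma$ of some $q_s$, $s\in S$. Minimizing $J$ over $V_n$ under the constraints indexed by $S$ is an ordinary quadratic program. Its solution has norm at most $\Lambda/(1-\gamma)\le2\Lambda$. So (2.3) applies to it with $\gamma'=2\Lambda\Delta^\sigma$.

ii) Define $\tilde f_n$ as the solution of

$$\text{minimize } J(f)\quad\text{subject to}\quad\langle q_\xi,f\rangle\ge1\ \ (\xi\in D),\qquad\langle\tilde q_{I,t},f\rangle\ge1\ \ (\text{all } I,\ t\in I). \tag{3.6}$$

Now let $\gamma=\Lambda^2LB\Delta^\sigma\le\frac12$. Integrating (3.3) against $\mu$ shows that $f^*/(1-\gamma)$ satisfies these constraints. Hence $\|\tilde f_n\|\le\Lambda/(1-\gamma)\le2\Lambda$.

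Apply Lemma 1 to (3.6), taking as index set the disjoint union of $D$ and the intervals $I$. Together with (3.2), this gives

$$\tilde f_n=\sum_{s\in T_n}c_sq_s,\qquad\sum|c_s|\le L\|\tilde f_n\|^2\le4L\Lambda^2 .$$

A second use of (3.3) gives $\langle q_t,\tilde f_n\rangle\ge1-4L\gamma$ on $T$. Then (2.3) yields $\|\tilde f_n-f^*\|^2=O(\Delta^\sigma)$.

It remains to write (3.6) as a finite program. In terms of $c$ its objective is $c^{\mathsf T}Q_{T_n}c$, and its constraints on $D$ are linear. On each $I$ it requires nonnegativity of a polynomial of degree at most $k$ whose coefficients are affine in $Q_{T_n}c$.

By the Markov–Lukács theorem, a polynomial of degree at most $2j$ is nonnegative on $[u,v]$ exactly when it has the form $\Sigma_0(t)+(t-u)(v-t)\Sigma_1(t)$. Here $\Sigma_0,\Sigma_1$ are sums of squares, of degrees at most $2j$ and $2j-2$. Thus the conditions on the intervals amount to $O(n)$ semidefinite constraints whose size depends only on $p$ (see [9]). ∎

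Replacing a continuous constraint by a nonnegative polynomial interpolant is a device used by Papp [11].

**4. An exchange procedure with a feasible result.** We first estimate $\omega_n$.

**Lemma 3.** *If $V\subset\mathcal H$ is a subspace of dimension at most $n/2$, then $\omega_n\le2\sup_t\operatorname{dist}(q_t,V)^2$. If $T=D\cup E$ and $(A_p)$ holds, then $\omega_n=O(n^{1-2p})$.*

*Proof.* Let $F$ have $n$ points, and let $P$ project onto $V$. The vectors $z\in\mathbb R^F$ with $\sum z_sPq_s=0$ form a subspace of dimension at least $n/2$. On this subspace the quadratic form of $Q_F$ agrees with that of the Gram matrix of the elements $q_s-Pq_s$.

That matrix is nonnegative definite, and its trace is at most $n\sup_t\operatorname{dist}(q_t,V)^2$. Averaging the form over an orthonormal basis of the subspace proves the first assertion. For the second, use (3.4) with a uniform grid of $\lfloor n/2\rfloor-|D|$ points. ∎

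The procedure adds violated constraints, as in Blankenship and Falk [3], and limits their number by a concave penalty on the multipliers. We use the penalty of Zhang [18], linearized as in Zou and Li [19]. Pieper and Petrosyan [12] combine such penalties with point insertion for neural networks. They show that local minimizers have finite support, with a dual variable bounded by the slope of the penalty at zero. Here we match the curvature of the penalty to $\omega_n$, which gives the sharp relation between the number of points and the constraint violation.

With $n,M,\lambda$ as in Theorem 3, put

$$w=\frac{2M}{n},\qquad\varepsilon=\lambda w\le\frac14,\qquad\psi(x)=\int_0^x(\varepsilon-\lambda y)_+\,dy\quad(x\ge0).$$

The function $\psi$ is concave and nonnegative, with $0\le\psi'\le\varepsilon$. On $[0,w]$ it equals $\varepsilon x-\lambda x^2/2$.

For nonnegative weights $c=(c_s)$ on a finite set $S\subset T$, put

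$$f_c=\sum_s c_sq_s,\qquad\Psi(c)=2\sum_s\big(c_s-\psi(c_s)\big)-\|f_c\|^2 .$$

Points of weight zero do not affect $\Psi$. Feasibility of $f^*$ gives

$$\sum_sc_s\le\langle f_c,f^*\rangle\le\Lambda\|f_c\|,\qquad\text{and hence}\qquad\Psi(c)\le\Lambda^2. \tag{4.1}$$

Begin with $S$ consisting of any one point, of weight zero.

*Step 1.* Fix $\theta_s=1-\psi'(c_s)$ for $s\in S$. Replace $c$ by a maximizer of

$$G(y)=2\sum_{s\in S}\theta_sy_s-\|f_y\|^2,\qquad y\ge0 .$$

This is the dual of minimizing $J$ subject to $\langle q_s,f\rangle\ge\theta_s$ on $S$. Discard the points of weight zero. Go to Step 2 if $|S|=2n$, and to Step 3 otherwise.

*Step 2.* Let $F$ consist of $n$ points with the smallest weights. Let $z$ be a unit eigenvector for the least eigenvalue of $Q_F$, extended by zero to $S$. Choose its sign so that $x\mapsto\Psi(c+xz)$ has nonnegative derivative at $0$. Increase $x$ from $0$ until some weight in $F$ reaches $0$ or $w$. Replace $c$ by $c+xz$, discard the points of weight zero, and return to Step 1.

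*Step 3.* If some $t\in T$ has $\langle q_t,f_c\rangle<1-2\varepsilon$, adjoin any such $t$ to $S$ with weight zero and return to Step 1. Otherwise stop, and put $f_n^\circ=f_c/(1-2\varepsilon)$.

*Proof of Theorem 3.* A point is added only when $|S|<2n$. So $|S|\le2n$ throughout, and $|S|<2n$ on stopping.

Consider Step 1. By (4.1), $G(y)\to-\infty$ as $y\ge0$ becomes large, so a maximizer exists. The optimality conditions for the new weights are

$$\langle q_s,f_c\rangle\ge\theta_s\ge1-\varepsilon\quad(s\in S),\qquad\langle q_s,f_c\rangle=\theta_s\quad\text{if } c_s>0. \tag{4.2}$$

In particular $c\ne0$. By (4.2) and (4.1),

$$\|f_c\|^2=\sum\theta_sc_s\le\sum c_s\le\Lambda\|f_c\|,\qquad\text{so that}\qquad\|f_c\|\le\Lambda,\quad\sum c_s\le M. \tag{4.3}$$

If $c$ denotes instead the weights on entering Step 1, concavity of $\psi$ gives

$$\Psi(y)-\Psi(c)\ge G(y)-G(c),\qquad y\ge0. \tag{4.4}$$

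Thus Step 1 never decreases $\Psi$.

Consider Step 2. It directly follows Step 1, so the $2n$ weights are positive and their sum is at most $M$. The $n$ smallest therefore lie in $(0,M/n]=(0,w/2]$, and the move is well defined. While these weights stay in $[0,w]$, the function $\Psi(c+xz)$ is quadratic in $x$. Its leading coefficient is

$$\lambda-z^{\mathsf T}Q_Fz\ge\lambda-\omega_n\ge\lambda/2,$$

and its linear coefficient is nonnegative. Hence $\Psi$ increases by at least $\lambda x^2/2$. If no point is discarded, some weight has risen to $w$. In that case $x\ge w/2$, and $\Psi$ increases by at least $\lambda w^2/8=\varepsilon^2/(8\lambda)$.

Consider Step 3, and put $K=\max_tQ(t,t)$. By (4.2), the point $t$ is not already in $S$. In the next Step 1 we have $\theta_t=1-\varepsilon$. Giving $t$ the weight $x$, with the other weights unchanged, increases $G$ by

$$2x\big(1-\varepsilon-\langle q_t,f_c\rangle\big)-x^2Q(t,t)\ge2x\varepsilon-x^2K .$$

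Take $x=\varepsilon/K$. By (4.4), that execution of Step 1 increases $\Psi$ by at least $\varepsilon^2/K$.

Now $\Psi$ starts at $0$, never decreases, and never exceeds $\Lambda^2$. There are therefore at most $K\Lambda^2/\varepsilon^2$ insertions. Since $S$ starts with one point and is never empty, at most that many executions of Step 2 discard a point. At most $8\lambda\Lambda^2/\varepsilon^2$ executions discard none. So the procedure stops, having solved at most

$$1+(2K+8\lambda)\Lambda^2/\varepsilon^2 \tag{4.5}$$

quadratic programs.

On stopping, $f_n^\circ$ is feasible. With (4.3), this gives the computable bounds

$$\|f_c\|\le\Lambda\le\|f_c\|/(1-2\varepsilon). \tag{4.6}$$

In particular $\|f_n^\circ\|\le\Lambda/(1-2\varepsilon)$. By (2.2) and (2.3),

$$\|f_n^\circ-f^*\|^2\le J(f_n^\circ)-J(f^*)\le12\varepsilon\Lambda^2=24M\Lambda^2\lambda/n .$$

This proves i). Part ii) follows from Lemma 3. ∎

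The final set $S$ is also a good set of points for Wahba's unmodified program. Let $S'\supset S$ be a finite subset of $T$. Then (4.3) gives $\|f_c\|^2\le\sum c_s\le\langle f_c,f_{S'}\rangle$, so $\|f_{S'}\|\ge(1-2\varepsilon)\Lambda$ by (4.6). Applying (2.2) on $S'$ with $h=f^*$, we find

$$\|f_{S'}-f^*\|^2\le\Lambda^2-\|f_{S'}\|^2\le4\varepsilon\Lambda^2 .$$

In case ii) this is $O(n^{-2p})$. The count (4.5) is then $O(n^{4p})$. We do not claim that this number of steps is optimal.

**5. A class of problems for which the rates are attained.** In (1.7) we have $\eta_t=R_t=R(t,\cdot)$, where

$$R(s,t)=\sum_{j<p}\frac{s^jt^j}{(j!)^2}+\int_0^1\frac{(s-u)_+^{p-1}(t-u)_+^{p-1}}{((p-1)!)^2}\,du,\qquad R_t^{(p)}(u)=\frac{(t-u)_+^{p-1}}{(p-1)!}. \tag{5.1}$$

Here $x_+^0$ is the indicator of $x>0$, and $R\ge1$. This is the example of [17, Section 1] with $m=p$ and constraints of order zero, so Wahba's hypothesis holds. The positive constants $c,C,C'$ below depend only on $p$ and may change from line to line.

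*Proof of Theorem 4.* i) Take $\alpha(t)=R_{1/3}(t)-(t-\frac13)^2\ge\frac59$. The function $R_{1/3}$ is feasible, and every feasible $f$ has $\langle f,R_{1/3}\rangle=f(\frac13)\ge\|R_{1/3}\|^2$. Thus $f^*=R_{1/3}$.

The point $\frac13$ lies one third or two thirds of the way along a grid interval. On that interval, the $p$th derivative of every element of $V_n$ is a polynomial of degree less than $p$, whereas $(\frac13-u)_+^{p-1}$ is not. Rescaling the interval to unit length gives $\operatorname{dist}(f^*,V_n)\ge c\Delta^{p-1/2}$. This also proves the second assertion when $p=1$.

Let $p\ge2$ and $e=f_n^*-f^*$. Since $\sup|e'|\le C\|e\|$, we may suppose that $\sup|e'|<\Delta/3$. Let $t'$ be the grid point at distance $\Delta/3$ from $\frac13$. Any other grid point $t$ has $|t-\frac13|\ge2\Delta/3$, so

$$(t-\tfrac13)^2-(t'-\tfrac13)^2\ge\tfrac\Delta3|t-t'|>|e(t)-e(t')| .$$

The slack $f_n^*-\alpha=e+(\cdot-\frac13)^2$ is therefore strictly larger at $t$ than at $t'$. So only $t'$ can be active, and by Lemma 1 $f_n^*$ is a multiple of $R_{t'}$.

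For $v(u)=u-t'$ it follows that $|\langle e,v\rangle|=|v(\frac13)|=\Delta/3$. Since $\|v\|\le\sqrt2$, we obtain $\|e\|\ge\Delta/(3\sqrt2)$.

ii) Take $\alpha=\alpha_0=\int_0^1R_s\,ds\ge1$. Then

$$J(\alpha_0+e)-J(\alpha_0)=2\int_0^1e+\|e\|^2 . \tag{5.2}$$

Feasibility means $e\ge0$, so $f^*=\alpha_0$. By (5.1), $\alpha_0^{(p)}(u)=(1-u)^p/p!$. On an interval of length $h$, the squared $L_2$ distance of this function from the polynomials of degree less than $p$ is $ch^{2p+1}$.

The $p$th derivative of a combination of $n$ of the $R_t$ is such a polynomial on each of at most $n+1$ intervals, of lengths $h_i$ with $\sum h_i=1$. By convexity, the squared error is at least $c\sum h_i^{2p+1}\ge c(n+1)^{-2p}$.

iii) Run the method on $\alpha_0$ and record the points it reads. Fix a smooth $\phi$ supported in $(-1,1)$, with $0\le\phi\le1$ and $\phi=1$ on $[-\frac12,\frac12]$. Put

$$h=\frac1{18n},\qquad\delta=h^{2p-1},\qquad\ell=\delta^{1/(2p)},\qquad N=\lfloor\rho/\ell\rfloor,$$

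where $\rho\in(0,\frac13]$ will be fixed below in terms of $p$. For large $n$ we have $\ell\ge2h$ and $\rho/(2\ell)\le N\le n$.

Divide $[0,1]$ into $N$ equal intervals. At least half of them have at most $2n/N$ recorded points in their interiors; call these good. The middle third of a good interval $I$ is cut by recorded points into at most $3n/N$ pieces. It therefore contains an interval $(x_I-h,x_I+h)$ with no recorded point. Define

$$\alpha_1=\alpha_0+\delta\sum_{I\text{ good}}\phi\Big(\frac{\cdot-x_I}{h}\Big),\qquad v=\delta\sum_{I\text{ good}}\phi\Big(\frac{\cdot-x_I}{\ell}\Big).$$

The derivatives of $\alpha_1$ through order $2p-1$ are bounded independently of $n$. Since $\alpha_1=\alpha_0$ at the recorded points, the method returns the same answer for both problems.

Let $\alpha_0+e$ be the solution for $\alpha_1$. Then $e\ge0$ and $e(x_I)\ge\delta$. The function $\alpha_0+v$ is feasible for $\alpha_1$ because $\ell\ge2h$. Each term of $v$ is supported inside its own $I$ because $\ell\le1/(3N)$. Hence (5.2) gives

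$$2\int_0^1e\le2\int_0^1v+\|v\|^2\le CN(\delta\ell+\delta^2\ell^{1-2p})\le C'\rho\delta. \tag{5.3}$$

Taylor's formula and the equivalence of norms on polynomials of degree less than $p$ give, for each good $I$,

$$\delta\le\sup_I|e|\le C\Big(N\int_Ie+N^{\frac12-p}\|e^{(p)}\|_{L_2(I)}\Big).$$

Sum over the good intervals, divide by $N$, and use the Cauchy–Schwarz inequality and (5.3). The result is

$$\delta/2\le C'\rho\delta+CN^{-p}\|e\|,$$

with constants independent of $\rho$. Fix $\rho$ so that $C'\rho\le\frac14$. Then $\|e\|\ge c\delta N^p$, and $N\ge\rho/(2\ell)$ gives $\|e\|\ge c\delta^{1/2}=ch^{p-1/2}$. On one of the two problems the error of the method is at least $\|e\|/2$. ∎

## Appendix

**The role of the isolated constraints in Theorem 1.** Let $p$ be 1 or 2. We show that, when $D$ is nonempty, the exponent in (1.2) cannot be raised in a bound for $f_n^*$ whose constant depends only on bounds for $\Lambda$ and for the derivatives in Wahba's hypothesis. As in the rest of the paper, the $\eta_t$ may be linearly dependent.

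Take a uniform grid on $E=[0,1]$ with $\Delta\le\frac12$, and put $\kappa=\Delta^{p-1/2}$. Let $\mathcal H=\mathbb R^3$, $D=\{\xi\}$, $\alpha=1$, and

$$q_\xi=(0,0,1),\qquad q_t=\big(1,\ \sqrt\kappa\,t,\ -\kappa t\sin^2(\pi t/\Delta)\big).$$

Since $\kappa^2=\Delta^{2p-1}$, the partial derivatives of $Q$ on $E\times E$ through order $2p-1$ are bounded independently of $\Delta$.

The constraints at $0$ and $\xi$ force the first and third coordinates to be at least 1, so $f_n^*=(1,0,1)$. The point $(1,\sqrt\kappa,1)$ is feasible, so $\Lambda^2\le2+\kappa$. Writing $f^*=(x,y,z)$, we have $z\ge1$ and hence $x\le1+\kappa/2$.

The constraint at $t=1-\Delta/2\ge\frac34$ now gives $\sqrt\kappa\,ty\ge\kappa(t-\frac12)$. Therefore

$$\|f_n^*-f^*\|\ge y\ge\tfrac13\sqrt\kappa=\tfrac13\Delta^{\frac12(p-\frac12)}.$$

Theorems 2 i) and 3 need no condition on the isolated constraints.
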